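# Mastering unknown games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A *master* plays on behalf of $n$ players, each with $m$ strategies and nontransferable payoffs in $[0,1]$, against an *independent* player. Azar, Feige, Feldman and Tennenholtz showed that a master who knows the game can secure for each of his players her *product minimax value*, which she generally cannot secure alone. We show that in repeated play he need not know the game or these values, and need not see the independent player's actions. Observing only realized payoffs for $T$ rounds, he can keep the expected shortfall of his worst-off player to $\tilde O(\sqrt{m^nT})$. The same holds for all continuous promises that depend on a player's own payoffs and can be kept jointly in every one-shot game. For product minimax values, the $\sqrt T$ rate extends to unknown stochastic games that are episodic or have a known bound on the span of the bias. These strategies are not computationally efficient in general.

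The bound for repeated games is nearly optimal. If payoffs may be random, then for every $\varepsilon>0$, large $n$, $m\ge n^{C_\varepsilon}$ and $T\ge m^n$, a shortfall of $(m^n)^{1/2-\varepsilon}\sqrt T$ is unavoidable. Product minimax values are thus exponentially harder to attain than ordinary minimax values.

**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent Systems; I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Product minimax, repeated games, stochastic games, bandit feedback

## 1. INTRODUCTION

A player has a reason to delegate her decisions if the delegate can promise more than she can ensure by herself. Azar, Feige, Feldman and Tennenholtz [4] identified such a promise. Let a master $M$ control players $P_1,\dots,P_n$, and let an independent player $I$ behave arbitrarily. Then $M$ can give every $P_i$ her product minimax value. This is what she would get by best responding to the worst *independent* mixed strategies of all the others, and it can be far above her minimax value.

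This promise presumes that $M$ knows the game. A delegate often knows much less. He chooses actions for his clients and sees what they earn, but sees neither the payoff matrix nor what the rest of the world did. We ask whether he can still keep the promise, and at what cost. Two natural approaches fall short.

1. Run a separate bandit algorithm [3] for each player. This costs each of them only $O(\sqrt{mT\log m})$ over $T$ rounds, but what it guarantees is the minimax value.
2. Estimate the product minimax values and then pursue them. However, $I$ can withhold her most harmful strategies for as long as she likes. So $M$ obtains only upper bounds on the values, and these may keep falling.

Our main result is that $M$ can keep the promise with expected shortfall $\tilde O(\sqrt{NT})$, where $N=m^n$ is the number of his joint actions (Theorem 2). Up to logarithms, this is the cost of an ordinary bandit problem with $N$ arms. It does not depend on the number of strategies of $I$. If each payoff depends on $I$ and on $k$ known members of the coalition, the bound becomes $\tilde O(n\sqrt{m^kT})$. The theorem covers every continuous rule for making promises that is feasible in one-shot games.

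The idea is as follows. The master pursues a target for each player until he has evidence that some particular target is too high. By then that player has been overpaid. He uses her surplus to lower her target well below the rejected one, so that a further rejection reveals a much larger surplus. As a result, each target is revised only $O(\log^2T)$ times.

We next consider unknown stochastic games, where the actions also move an observable state. If the game is episodic, or the bias functions have a known bound on their span, the shortfall is again of order $\sqrt T$ up to logarithms. The dependence on the number of states is polynomial (Theorem 5).

Finally, one might hope to replace $m^n$ by a polynomial in $m$ and $n$, as for minimax values. This is impossible. In games with random payoffs, with $n$ large, $m$ at least a large power of $n$, and $T\ge N$, the shortfall can be forced to be $N^{1/2-\varepsilon}\sqrt T$ (Theorem 7).

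**Related work.** Section 4.2 of [4] raises the setting in which only realized payoffs are observed, and announces sublinear regret for a suitable safety vector. The companion paper [5] obtains vanishing regret for vector outcomes. Mannor, Perchet and Stoltz [15] extend Blackwell's approachability [8] to unknown games, with cumulative error $O(T^{3/4})$ under full monitoring.

The best general bound that we know to apply to our problem is due to Marinov et al. [16]. With Nash equilibria as responses, their opportunistic approachability algorithm gives a shortfall of order $T^{2/3}$, provided that the payoffs of *all* joint actions are revealed in each round. We obtain $\sqrt T$ from realized payoffs alone. Our target set is larger than theirs, so this does not settle their question about general opportunistic rates.

For a single learner in an episodic game with an unobserved opponent, Tian et al. [19] obtained regret exponent $2/3$. Liu et al. [14] improved it to $1/2$, even against a stronger benchmark than the value. Thus the rate in the episodic case $n=1$ of Theorem 5 is known. Applied to each of several players, those algorithms guarantee only minimax values.

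We use several known ideas. Our trials combine exponential weights over objectives, in the spirit of [2], with the implicit exploration estimates of [18]. Feasible rules are modeled on feasible shares in fair division [6]. Lemma 6 is a simple relative of the balanced points of Chen, Li and Yannakakis [11]. The lower bound hides a fixed point at the end of a path, following [13] and the lower bounds for Nash equilibria in [7, 12], and compares neighboring instances as in [1]. Those bounds do not imply ours, because $M$ may correlate his players and need not find an equilibrium.

## 2. THE MODEL AND ITS SAFETY NOTIONS

Each of $P_1,\dots,P_n$ has $m\ge2$ strategies. Let $A=[m]^n$ and $N=|A|$. The independent player has a finite strategy set $Z$ of arbitrary size.

In round $t$, $M$ chooses $a_t\in A$ and $I$ simultaneously chooses some $z\in Z$. Player $P_i$ receives a possibly random payoff $r_{t,i}\in[0,1]$ with mean $u_i(a_t,z)$. The master knows $n$, $m$ and $T\ge2$, and observes only his own actions and the vectors $r_t$. The independent player knows the game, the history and the strategy of $M$.

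A *table* is a function $f:A\to\mathbb R$, extended linearly to distributions. Let
$$V_i(f)=\min_{x_{-i}}\max_{a_i}f(a_i,x_{-i}),\tag{1}$$
where $x_{-i}$ ranges over product distributions for the other $n-1$ coalition players. The product minimax value of $P_i$ is
$$v_i=\min_{z\in\Delta(Z)}V_i\big(u_i(\cdot,z)\big).\tag{2}$$
The *shortfall* of $M$ is $\max_i\big(Tv_i-\sum_t r_{t,i}\big)$.

**Example.** Let $P_1$, $P_2$ and $I$ each name a number in $[m]$. Player $P_1$ gets 0 if the other two name the same number and she does not, and gets 1 otherwise. Correlated opponents hold her to $1/m$. Against independent strategies $x,z$, put $s_k=\sqrt{x_kz_k}$, so that $\sum_k s_k\le1$. By naming the $k$ with the largest $s_k$, she loses with probability at most $s_k(1-s_k)\le 1/4$. Hence $v_1\ge3/4$.

DEFINITION 1. *Continuous functions $V_1,\dots,V_n:[0,1]^A\to[0,1]$ form a* feasible rule *if for all $f_1,\dots,f_n\in[0,1]^A$ there is $\sigma\in\Delta(A)$ with $f_i(\sigma)\ge V_i(f_i)$ for every $i$.*

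The rule (1) is feasible: take $\sigma$ to be a Nash equilibrium [17] of the game $(f_1,\dots,f_n)$. Every feasible rule defines values $v_i$ through (2). Section 3 treats all feasible rules, and Sections 4 and 5 concern (1).

The master may know something about the structure of the game. We say that the game has *$D$ classes* if for each $i$ he is given a partition of $A$ into at most $D$ classes, on each of which every table $u_i(\cdot,z)$ is constant. Write $[a]_i$ for the class of $a$. One can always take $D=N$. If each payoff depends on $I$ and on $k$ known coalition players, one can take $D=m^k$.

## 3. SAFETY GUARANTEES IN UNKNOWN REPEATED GAMES

THEOREM 2. *For every feasible rule, $M$ has a strategy whose expected shortfall, in every game with $D$ classes and against every strategy of $I$, is*
$$O\big(n\sqrt{DT}\,\log^{3/2}(mnDT)\big).$$
*In particular, in every game the expected shortfall from the product minimax values is $\sqrt{NT}\cdot\mathrm{polylog}(NT)$.*

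The proof has two parts. A *trial* either delivers a given vector of targets or names a player whose target is too high. A separate rule chooses the targets so that few trials are needed.

### 3.1 Trials

We describe trials in a form that also serves Section 4. In each round one trial, determined by the past, chooses $a_t$ and receives a vector $y_t\in[0,1]^n$. Let $f_{t,i}(a)$ be the mean of $y_{t,i}$ given the history and $a_t=a$. We assume that it is constant on the classes of $P_i$.

All trials use a parameter $\eta\in(0,1]$ and $\beta=\ln(nDT^2)/\eta$. Each trial has a fixed target $w\in[0,1]^n$. In its description, sums range over its own rounds only. In round $t$ it computes the probability vectors
$$\lambda_{t,i}\propto\exp\Big(\eta\sum_{\tau<t}(w_i-y_{\tau,i})\Big),\qquad p_t(a)\propto\exp\Big(-\eta\sum_{\tau<t}\hat\ell_\tau(a)\Big).$$
It draws $a_t$ from $p_t$ and sets
$$\hat\ell_{t,i}(a)=\frac{(1-y_{t,i})\,\mathbf 1\{a_t\in[a]_i\}}{p_t([a]_i)+\eta},\qquad \hat\ell_t=\sum_i\lambda_{t,i}\hat\ell_{t,i}.$$
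It then forms
$$\Lambda_i=\sum_{\tau\le t}\lambda_{\tau,i},\qquad F_i(a)=\beta+\sum_{\tau\le t}\lambda_{\tau,i}\big(1-\hat\ell_{\tau,i}(a)\big).$$

Call $w_i$ *plausible* if some $f\in[0,1]^A$ satisfies $V_i(f)\ge w_i$ and $\Lambda_if\le F_i$ pointwise. If some target is not plausible, the trial *rejects* the first such player and ends. The master may also end a trial himself.

Let $w_{t,i}$ be the target in force in round $t$, and put $B=1+\ln(nN)+n\ln(nDT^2)$.

LEMMA 3. *There is an event $\mathcal E$ of probability at least $1-1/T$ with the following properties.*

*(a) On $\mathcal E$, if a trial rejects $P_i$, then $V_i(\bar f)<w_i$ for some convex combination $\bar f$ of the tables $f_{t,i}$ of its rounds.*

*(b) If at most $K$ trials are used on $\mathcal E$, and $\eta=\min\{1,\sqrt{KB/(DT)}\}$, then*
$$\mathbf E\Big[\mathbf 1_{\mathcal E}\max_i\sum_{t=1}^T(w_{t,i}-y_{t,i})\Big]\le3\sqrt{KBDT}.$$

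PROOF. (a) Fix $i$ and a class $[a]_i$. Write $P=p_t([a]_i)$ and $x=\lambda_{t,i}(1-y_{t,i})\in[0,1]$. We have
$$\frac{\eta x}{P+\eta}\le\frac{\eta x}{P+\eta x}\le\ln\Big(1+\frac{\eta x}{P}\Big).$$
So the conditional mean of $\exp(\eta\lambda_{t,i}\hat\ell_{t,i}(a))$ is at most $1+\eta\lambda_{t,i}(1-f_{t,i}(a))$. Hence
$$\exp\Big(\eta\sum_{\tau\le t}\lambda_{\tau,i}\big(\hat\ell_{\tau,i}(a)-1+f_{\tau,i}(a)\big)\Big),$$
with the sum over the trial that starts in a given round, is a nonnegative supermartingale starting at 1. It ever exceeds $e^{\eta\beta}$ with probability at most $1/(nDT^2)$.

Let $\mathcal E$ be the event that this happens for no player, class and starting round. On $\mathcal E$, the table $\bar f=\sum_\tau\lambda_{\tau,i}f_{\tau,i}/\Lambda_i$ always satisfies $\Lambda_i\bar f\le F_i$. Thus $V_i(\bar f)\ge w_i$ would make $w_i$ plausible.

(b) Consider one trial without its last round, and suppose that some rounds remain. At their end all targets are plausible, with witnesses $f_1,\dots,f_n$. Let $\sigma$ be given by Definition 1. Then
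$$\sum_t\lambda_t\cdot w\le\sum_i\Lambda_if_i(\sigma)\le\sum_iF_i(\sigma)\le n\beta+\max_a\sum_t\big(1-\hat\ell_t(a)\big).\tag{3}$$

The standard bounds for exponential weights [10], for gains in $[-1,1]$ and for nonnegative losses respectively, give
$$\max_i\sum_t(w_i-y_{t,i})\le\sum_t\lambda_t\cdot(w-y_t)+\frac{\ln n}{\eta}+\sum_t\frac\eta2,\tag{4}$$
$$\sum_tp_t\cdot\hat\ell_t\le\min_a\sum_t\hat\ell_t(a)+\frac{\ln N}{\eta}+\frac\eta2\sum_tp_t\cdot\hat\ell_t^{\,2}.\tag{5}$$

Put $\xi_t=\sum_i\lambda_{t,i}/(p_t([a_t]_i)+\eta)$. Its conditional mean is at most $D$. By direct calculation $p_t\cdot\hat\ell_t\ge1-\lambda_t\cdot y_t-\eta\xi_t$. By convexity $p_t\cdot\hat\ell_t^{\,2}\le\sum_i\lambda_{t,i}\,p_t\cdot\hat\ell_{t,i}^{\,2}\le\xi_t$.

Combine these inequalities with (3)–(5), and add $1\le1/\eta$ for the last round. For the whole trial we obtain
$$\max_i\sum_t(w_i-y_{t,i})\le\frac B\eta+\frac\eta2\sum_t(1+3\xi_t).$$
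This also holds for a trial of one round. Summing over trials bounds the expectation in (b) by $KB/\eta+2\eta DT$. This proves the claim if $\eta<1$. Otherwise the claimed bound exceeds $T$. $\square$

### 3.2 Choosing the targets

Lemma 3 charges about $\sqrt{KT}$ for $K$ trials. Lowering a rejected target by a fixed step $\delta$ would therefore give a bound of order $\delta T+\sqrt{T/\delta}$, which is at best $T^{2/3}$. The following rule, run separately for each player, does better.

Divide time into *epochs* that end at rounds $L=1,2,4,\dots$, with play stopping at round $T$. Let $b$ be the smallest target rejected so far, initially 1. Let $W_t$ be the sum of the targets in rounds $1,\dots,t$. If round $t+1$ belongs to the epoch ending at $L$, its target is
$$w=\max\Big\{0,\ \frac{L(b-1/T)-W_t}{L-t}\Big\}.\tag{6}$$
Thus the rule asks for just enough to bring the average target to $b-1/T$ by the end of the epoch. The value of (6) stays constant until a rejection occurs or the epoch ends. We call the intervals between these events *periods*.

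LEMMA 4. *The targets lie in $[0,1]$. If only targets greater than some $v\in[0,1]$ are rejected, then $W_T\ge Tv-1$, and there are at most $J=(2+\log_2T)^2$ periods.*

PROOF. Put $\theta=b-1/T$. The fraction in (6) equals $\theta-(W_t-t\theta)/(L-t)$. If $W_t\ge t\theta$, then
$$W_{t+1}-(t+1)\theta\ge(W_t-t\theta)\Big(1-\frac1{L-t}\Big)\ge0.$$
A rejection can only decrease $\theta$, so $W_t\ge t\theta$ holds throughout. It follows that every positive target is at most $b-1/T$. Since $b\ge v$, it also follows that $W_T\ge Tv-1$.

A rejected target $w$ is positive, so its *gap* $b-w$ lies in $[1/T,1]$. Suppose that $w$ is rejected after round $t<L$, and that the next target $w'$ is rejected in the same epoch. The first rejection replaces $b$ by $w$. Both targets are positive, so (6) shows that the gap of $w'$ is
$$w-w'=\frac{L}{L-t}\,(b-w)\ge2(b-w),$$
because $t\ge L/2$. Hence an epoch contains at most $1+\log_2T$ rejections. There are at most $2+\log_2T$ epochs. $\square$

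### 3.3 Proof of safety

PROOF OF THEOREM 2. The master runs a trial with $y_t=r_t$ and the current targets. He passes each rejection to the target rule of the rejected player, and starts a new trial whenever any player's period ends.

Here $f_{t,i}=u_i(\cdot,z_t)$, where $z_t$ is the mixed strategy of $I$ given the history. Every convex combination of these tables has the form $u_i(\cdot,z)$. By Lemma 3(a), on $\mathcal E$ only targets above $v_i$ are rejected. By Lemma 4, on $\mathcal E$ there are at most $K=nJ$ trials, and $\sum_tw_{t,i}\ge Tv_i-1$ for every $i$.

Outside $\mathcal E$ the shortfall is at most $T$. By Lemma 3(b), the expected shortfall is at most $2+3\sqrt{nJBDT}$. Finally, $B=O(n\log(mnDT))$. $\square$

### 3.4 Additional safety notions

The proof gives two further guarantees. First, the minimum in (2) may be restricted to the convex hull of the mixed strategies that $I$ actually used. Second, suppose that the players report their own payoffs, and take $D=N$. A truthful player keeps her guarantee whatever numbers in $[0,1]$ the others report, provided that they play as instructed. Indeed, Lemma 3 allows arbitrary reports, and Lemma 4 applies to the other players with $v=0$.

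One cannot go further and promise the value $V_i(u_i(\cdot,\bar z))$ at the empirical distribution $\bar z$ of $I$. Let $n=m=2$ and $T=5k$. In the first $k$ rounds, $P_i$ gets 1 if both players choose $i$, and 0 otherwise. One of them, say $P_2$, earns at most $k/2$ in expectation. In the remaining rounds, $I$ switches to a strategy under which $P_1$ gets
$$x=\tfrac12\big(1+\mathbf 1\{a_1=2\}-\mathbf 1\{a_2=2\}\big)$$
and $P_2$ gets $(1-x)/2$. (The game also contains the mirror image of this strategy.) In the sum of the $T$ games, strategy 2 guarantees each player $2k$. But the expected totals satisfy $R_1+2R_2\le5.5k$, so one player falls short by at least $T/30$.

### 3.5 A note on complexity

For the rule (1), $w_i$ is plausible exactly when $F_i\ge0$ and $V_i(\min\{1,F_i/\Lambda_i\})\ge w_i$. For $n\le2$ this is a linear program. For $n\ge3$, evaluating $V_i$ is NP-hard [9]. Our bounds concern information, and we do not claim polynomial running time.

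## 4. SAFETY GUARANTEES IN UNKNOWN STOCHASTIC GAMES

Now the game has a known set $\mathcal S$ of $S$ states, and $M$ also observes the current state $s$. The payoffs and the next state $s'$ are drawn from an unknown distribution that depends on $(s,a,z)$. For $h:\mathcal S\to\mathbb R$, let $Q_i^h(s,z)$ be the table
$$a\mapsto\mathbf E\big[r_i+h(s')-h(s)\mid s,a,z\big].$$
For an integer $H\ge0$, define the product minimax value *with span $H$* by
$$v_i^H=\max_{h\in[0,H]^{\mathcal S}}\ \min_{s\in\mathcal S,\ z\in\Delta(Z)}V_i\big(Q_i^h(s,z)\big).\tag{7}$$
Taking $h=0$ shows that $v_i^H\ge0$. Taking $s$ to maximize $h$ shows that $v_i^H\le1$.

This covers the two usual settings.

- **Average payoffs.** Suppose that the optimality equation $\min_zV_i(Q_i^h(s,z))=g$, for all $s$, has a solution whose bias $h$ has span at most $H$. Then $v_i^H\ge g$.
- **Episodes of length $H$.** Here the states form $H$ layers, and after the last layer play returns to a fixed initial state $s_1$. The product minimax value is given by backward induction, $\mathrm{val}_i(s)=\min_zV_i(\mathbf E[r_i+\mathrm{val}_i(s')\mid s,\cdot,z])$, with continuation 0 after the last layer. Put $g=\mathrm{val}_i(s_1)/H$, and $h(s)=\mathrm{val}_i(s)+(k-1)g$ on layer $k$. Substituting in (7) gives $Hv_i^H\ge\mathrm{val}_i(s_1)$.

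THEOREM 5. *Given $H$, the master has a strategy such that in every stochastic game with $S$ states, and against every strategy of $I$,*
$$\mathbf E\Big[\max_i\Big(Tv_i^H-\sum_tr_{t,i}\Big)\Big]=O\Big((H+1)\,nS^{3/2}\sqrt{NT}\,\log^2\big((H+1)NT\big)\Big).$$

The master now has to search for the functions $h$ as well. The next lemma lets every rejection eliminate many candidates.

LEMMA 6. *For every nonempty finite $\mathcal H\subseteq[0,H]^{\mathcal S}$ there is $\varphi:\mathcal S\to\mathbb R$, of span at most $H$, such that each state maximizes $h-\varphi$ for at least a $1/S$ fraction of the $h\in\mathcal H$.*

PROOF. Minimize
$$\frac1{|\mathcal H|}\sum_h\max_s\big(h(s)-\varphi(s)\big)+\frac1S\sum_s\varphi(s).$$
This function is piecewise linear, and it is bounded below because a maximum is at least an average. So the minimum is attained. Lowering $\varphi(s)$ by a small $\delta$ lowers the second term by $\delta/S$. It raises the first term by $\delta$ times the fraction in question, which is therefore at least $1/S$.

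For any $s,s'$, choose $h$ for which $s$ is a maximizer. Then $\varphi(s)-\varphi(s')\le h(s)-h(s')\le H$. $\square$

PROOF OF THEOREM 5. Let $\mathcal H_0$ consist of the $(HT+1)^S$ functions in $[0,H]^{\mathcal S}$ whose values are multiples of $1/T$. Let $v_i'\in[0,1]$ be the maximum in (7) restricted to $\mathcal H_0$. Rounding down shows that $v_i'\ge v_i^H-1/T$.

Each player has a target $w_i$ given by (6), and a candidate set $\mathcal H_i$ that is reset to $\mathcal H_0$ at the start of each of her periods. Let $\varphi_i$ be given by Lemma 6 for $\mathcal H_i$.

Play proceeds in *stages*. In a stage, each state has its own new trial with $D=N$, which acts whenever that state is visited. The trials use the payoffs and targets
$$y_{t,i}=\frac{r_{t,i}+\varphi_i(s_{t+1})-\varphi_i(s_t)+H}{2H+1},\qquad \tilde w_i=\frac{w_i+H}{2H+1}.$$
When the trial at $s$ rejects $P_i$, the master deletes from $\mathcal H_i$ every $h$ for which $s$ maximizes $h-\varphi_i$. He reports a rejection to her target rule only if $\mathcal H_i$ becomes empty. A stage ends at every deletion and at the end of any period.

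The function $V_i$ is monotone and commutes with increasing affine maps. So on $\mathcal E$, a rejection at $s$ implies $V_i(Q_i^{\varphi_i}(s,z))<w_i$ for some $z\in\Delta(Z)$. A deleted $h$ satisfies $h(s')-h(s)\le\varphi_i(s')-\varphi_i(s)$ for all $s'$, and hence $V_i(Q_i^h(s,z))<w_i$. Therefore $\mathcal H_i$ becomes empty only if $v_i'<w_i$, and Lemma 4 applies with $v=v_i'$.

Each deletion removes at least a $1/S$ fraction of $\mathcal H_i$. A period of $P_i$ thus contains at most $1+S^2\ln(HT+1)$ deletions from $\mathcal H_i$. On $\mathcal E$, the numbers of stages and of trials are at most
$$K=SnJ\big(2+S^2\ln(HT+1)\big).$$

The terms in $\varphi_i$ telescope within each stage. Hence on $\mathcal E$,
$$Tv_i^H-\sum_tr_{t,i}\le2+(2H+1)\sum_t(\tilde w_{t,i}-y_{t,i})+H\min\{K,T\}.$$
Now apply Lemma 3(b) and $\min\{K,T\}\le\sqrt{KT}$. The complement of $\mathcal E$ contributes at most 1. $\square$

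## 5. THE COST OF PRODUCT MINIMAX SAFETY

We return to repeated games. The order $\sqrt T$ is necessary already for one player [3]. Here we show that the factor $\sqrt N$ is nearly necessary as well.

THEOREM 7. *There are constants $c,C>0$ such that the following holds for all sufficiently large $n$, all $m\ge n^8$ and all $T\ge N$. Put $q_0=m/(Cn^6\log^5m)$. For every strategy of $M$ there is a game with random payoffs in $\{0,1\}$, in which $I$ has a single strategy and every $v_i\ge1/2$, but some player's expected total is at most*
$$\frac T2-c\,n^{-3/2}\sqrt{q_0^{\,n-C\sqrt n}\;T}.$$
*In particular, for every $\varepsilon>0$ there is $C_\varepsilon$ such that the expected shortfall is at least $N^{1/2-\varepsilon}\sqrt T$ when $n\ge C_\varepsilon$, $m\ge n^{C_\varepsilon}$ and $T\ge N$.*

We first show that safety can force $M$ to play near a fixed point of a map. We then hide this fixed point at the end of a path in a graph that is almost as large as $A$.

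### 5.1 From maps to games

LEMMA 8. *Let $A_1,\dots,A_n$ be finite subsets of a Euclidean space, and let $f_1,\dots,f_n$ map $\prod_kA_k$ into that space. Suppose that each $f_j$ is $\kappa$-Lipschitz in each coordinate, where $\kappa=1/(13\sqrt n)$, and that all its values are within distance $\rho$ of $A_j$. Put*
$$\Phi(a)=\frac1n\sum_j|a_j-f_j(a)|^2,\qquad g_j(a)=\frac{\Phi(a)}2-|a_j-f_j(a)|^2+18\rho^2.$$
*Then $V_j(g_j)\ge0$ for every $j$, while $\frac1n\sum_jg_j=18\rho^2-\Phi/2$.*

PROOF. The identity is immediate. Fix $j$ and independent random $a_k$ for $k\ne j$. Write $\mathrm{Var}(X)=\mathbf E|X-\mathbf EX|^2$, and put $W=\sum_{k\ne j}\mathrm{Var}(a_k)$ and $s=\kappa\sqrt W$.

For every fixed $a_j$, the Efron–Stein inequality gives $\mathrm{Var}(f_j)\le s^2$. Hence some value of $f_j$ is within $s$ of the mean $\mu(a_j)=\mathbf Ef_j$, and some $a_j'\in A_j$ is within $s+\rho$ of this mean.

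Choose $a_j$ to minimize $\delta=|a_j-\mu(a_j)|$. Since $\mu$ is $\kappa$-Lipschitz,
$$\delta\le|a_j'-\mu(a_j')|\le s+\rho+\kappa(s+\rho+\delta).$$
Thus $\delta\le3(s+\rho)$, and
$$\mathbf E|a_j-f_j|^2\le\delta^2+s^2\le19s^2+18\rho^2\le\frac W{8n}+18\rho^2.$$

For $k\ne j$, condition on all coordinates except $a_k$. The map $a_k\mapsto a_k-f_k(a)$ shrinks distances by a factor of at most 2. So $\mathbf E|a_k-f_k|^2\ge\mathrm{Var}(a_k)/4$. It follows that $\mathbf E\Phi/2\ge W/(8n)$, and hence $\mathbf Eg_j\ge0$. $\square$

### 5.2 From paths to maps

Let $U$ be a finite set with a distinguished vertex $o$. A *path system* on $U$ is a vertex-disjoint union of one directed path starting at $o$, possibly of length 0, and directed cycles of length at least 3. Its vertices are called *used*, and the last vertex of the path is the *sink*.

Let $X$ be the set of nonnegative vectors in $\mathbb R^U$ with at most two nonzero coordinates, with the $\ell_1$ norm $\|\cdot\|$. Let $Y\subseteq X$ consist of those supported on a used vertex or on the ends of an arc. The *leader* of a vector is the vertex with the strictly largest coordinate, if there is one.

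LEMMA 9. *To every path system one can assign a map $\Psi:X\to\{y\in Y:\|y\|\le1\}$ such that:*

*(a) $\Psi$ is $C_1$-Lipschitz, for an absolute constant $C_1\ge1$;*

*(b) $\Psi(x)$ depends on the system only through the arcs incident to the support of $x$;*

*(c) $\|\Psi(x)-x\|\ge1/32$ unless the sink is the leader of $x$.*

PROOF. Write $\mathbf e_u$ for the unit vectors. Define $\pi:X\to Y$ on the quadrant of each pair $\{u,v\}$. If the pair forms an arc, $\pi$ is the identity. Otherwise $\pi(x)=(x_u-x_v)^+\mathbf e_u+(x_v-x_u)^+\mathbf e_v$, with unused coordinates then set to 0. These definitions agree on the axes, and $\pi$ fixes $Y$.

Write a nonzero $y\in Y$ as $rp$, where $r=\|y\|$. View $p$ as a point of the path system, with each arc traversed in unit time. Let $p^\tau$ be the point reached from $p$ in time $\tau\in[-1,1]$, stopping at the ends of the path. Let $\tau(r)$ be $-1$ for $r\le3/4$, be $1$ for $r\ge7/8$, and be linear in between. Set $G(0)=\mathbf e_o$ and $G(rp)=Rp'$, where
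$$R=\max\big\{p_o,\ \min\{1,|4r-2|\}\big\},\qquad p'=\begin{cases}\mathbf e_o&\text{if }r\le1/2,\\ p^{\tau(r)}&\text{if }r>1/2.\end{cases}$$
Let $\Psi=G\circ\pi$. Property (b) is clear from the definitions.

(a) Join two points of $X$, or of $Y$, through their coordinatewise minimum. This gives two segments, each inside one quadrant, whose lengths add up to the distance. So it suffices to check Lipschitz bounds on each quadrant. There $\pi$ is 1-Lipschitz.

The map $G$ is constant for $r\le1/4$. It is Lipschitz with an absolute constant on each of the regions $1/4\le r\le1/2$ and $r>1/2$. The two formulas agree at $r=1/2$: there $R=p_o$, and $p_o>0$ implies $p^{-1}=\mathbf e_o$.

(c) Let $y=\pi(x)$. Since $\pi$ is 1-Lipschitz and fixes $Y$, we have $\|\Psi(x)-x\|\ge\|G(y)-y\|$. The case $y=0$ is clear. For $y=rp$ this distance is at least $|R-r|$, so assume that $|R-r|<1/8$. Note that a full unit of motion moves $p$ by at least 1 in norm.

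If $r\ge3/4$, then $R=1$, $r>7/8$ and $p'=p^1$. Unless the sink is the leader of $x$, its coordinate in $p$ is at most $1/2$. Then $\|p'-p\|\ge1$, and so $\|G(y)-y\|\ge7/8$.

If $r<3/4$, then $R<7/8$, which forces $r>1/4$ and $p_o<7/8$. The point $p'$ is either $\mathbf e_o$ or a full unit behind $p$, so $\|p'-p\|\ge1/4$. Finally,
$$r\|p'-p\|\le\|Rp'-rp\|+|R-r|\le2\|G(y)-y\|,$$
which gives the bound $1/32$. $\square$

### 5.3 The hard games

Let $q$ be the power of two in $(q_0,2q_0]$. For large $n$ we have $q\ge n$. Put
$$k=\lceil104\,C_1\sqrt n\,\rceil,\qquad d=n-k+1,\qquad \ell=d\log_2q.$$
A vertex is a pair consisting of a *name* in $\{0,1\}^\ell$ and a *tag*. The tag is either $\bot$ or a pair $(j,\chi)$, where $0\le j\le\ell$ and $\chi$ is one of $8(\ell+1)$ colors. Let $o=(0,\bot)$.

**Instances.** The *route* of color $\chi$ from name $u$ to name $v$ starts at $(u,\bot)$, visits the vertices
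$$\big(v_1\cdots v_j\,u_{j+1}\cdots u_\ell,\ (j,\chi)\big),\qquad j=0,\dots,\ell,$$
and ends at $(v,\bot)$. An *instance* $\Gamma$ consists of one route into each name $v\ne0$, such that the routes have distinct starting names and disjoint interiors. Instances exist, since every $v\neq 0$ can be routed to itself. Every instance is a path system. Its sink is $(e,\bot)$, where $e$ is the only name that starts no route.

**Encoding.** Identify names $\mathbb F_2$-linearly with polynomials of degree less than $d$ over $\mathbb F_q$, and fix $n$ distinct evaluation points. The $j$th *symbol* $\omega_j(v)$ of a vertex $v$ consists of its tag and the value of its name at the $j$th point. Distinct vertices differ in at least $k$ symbols.

Work in the Euclidean space with one coordinate per possible symbol. For $y\in X$, define
$$\mathrm{Enc}_j(y)=\sum_vy_v\,\mathbf e_{\omega_j(v)}.$$
For a tuple $a$ of $n$ vectors in this space, let $\alpha_v(a)$ be the average of the $k$ smallest of the numbers $a_j[\omega_j(v)]$, $j\in[n]$. Let $\alpha^*$ be the third largest of the numbers $\alpha_v(a)$, and define
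$$\mathrm{Dec}(a)_v=(\alpha_v(a)-\alpha^*)^+.$$
Then $\mathrm{Dec}(a)\in X$. Moving one $a_j$ by $\delta$ changes each $\alpha_v$ by at most $\delta/k$. So it changes at most four coordinates of $\mathrm{Dec}(a)$, each by at most $2\delta/k$. Hence
$$\|\mathrm{Dec}(a)-\mathrm{Dec}(a')\|\le\frac8k\sum_j|a_j-a_j'|.\tag{8}$$

Call two vertices *adjacent* if their tags differ and their names differ in at most one bit. The ends of every arc are adjacent. If $y$ is supported on an adjacent pair, then
$$\mathrm{Dec}(\mathrm{Enc}(y))=y.\tag{9}$$
To see this, fix a vertex $v$. Each number $\mathrm{Enc}_j(y)[\omega_j(v)]$ is at least $y_v$. At most one vertex of the pair shares the tag of $v$, so equality holds for at least $k$ indices $j$. Thus $\alpha_v=y_v$ and $\alpha^*=0$.

**Strategies.** Put $\gamma=2^{-18}/n$ and $\rho=1/\lceil\sqrt{72/\gamma}\,\rceil$. Let $A_j$ consist of the vectors $\mathrm{Enc}_j(y)$, where $y$ is supported on an adjacent pair and has entries in $\{0,\rho,2\rho,\dots,1\}$.

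There are $O(\ell^2)$ tags. By linearity, the field elements in the $j$th symbols of an adjacent pair differ in one of at most $\ell+1$ ways. Therefore
$$|A_j|=O(q\ell^5/\rho^2)=O(qn^6\log^5m),$$
which is at most $m$ if $C$ is large. We duplicate strategies so that there are exactly $m$.

**Payoffs.** Given $\Gamma$, take $\Psi$ from Lemma 9 and set $f_j=\mathrm{Enc}_j\circ\Psi\circ\mathrm{Dec}$. The map $\mathrm{Enc}_j$ is 1-Lipschitz, so by (8) $f_j$ is Lipschitz in each coordinate with constant $8C_1/k\le\kappa$. Its values are within $\rho$ of $A_j$. Thus Lemma 8 applies, and its tables satisfy $|g_j|\le9$.

In the game of $\Gamma$, the players receive independent Bernoulli payoffs with means $1/2+\theta g_j(a)$, where
$$\theta=c_1\sqrt{2^\ell/(nT)}$$
for a small constant $c_1\le1/36$. Since $2^\ell\le N\le T$, all means lie in $[1/4,3/4]$. By Lemma 8, every $v_j\ge1/2$.

Call $a$ *good for $\Gamma$* if the sink of $\Gamma$ is the leader of $\mathrm{Dec}(a)$. If $a$ is not good, then Lemma 9(c), (9), (8) and the Cauchy–Schwarz inequality give
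$$\frac1{32}\le\|\mathrm{Dec}(f(a))-\mathrm{Dec}(a)\|\le\frac{8n}k\sqrt{\Phi(a)}.$$
As $k\ge\sqrt n$, this yields $\Phi(a)\ge4\gamma$. Since $18\rho^2\le\gamma/4$, we conclude that
$$\frac1n\sum_jg_j(a)\le\frac\gamma4-2\gamma\cdot\mathbf 1\{a\text{ is not good}\}.\tag{10}$$

### 5.4 Proof of the lower bound

PROOF OF THEOREM 7. Choose uniformly and independently an instance $\Gamma$, a name $v\ne0$ and a color $\chi$. Let $e$ be the name of the sink. Replace the route into $v$ by the route of color $\chi$ from $e$ to $v$. Let $\Gamma'$ be the result if it is an instance, and let $\Gamma'=\Gamma$ otherwise.

A successful replacement changes the sink, and it is undone by the same $v$ and the old color. Hence $(\Gamma,\Gamma',v)$ and $(\Gamma',\Gamma,v)$ have the same distribution.

The replacement fails with probability at most $1/4$. Indeed, if $v$ were uniform over all names, the new vertex with index $j$ would be uniform over $2^j\cdot8(\ell+1)$ vertices. A route through one of these must start at a name ending in $e_{j+1}\cdots e_\ell$, so at most $2^j$ of them are used. A union bound over $j$ gives $1/8$, and excluding $v=0$ at most doubles this.

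Let $R_\Gamma(v)$ be the set of joint actions $a$ for which the support of $\mathrm{Dec}(a)$ meets the route into $v$ in $\Gamma$. A vertex lies on at most two routes, so for fixed $\Gamma$ each $a$ belongs to at most four of these sets. By Lemma 9(b), the games of $\Gamma$ and $\Gamma'$ agree outside $R_\Gamma(v)\cup R_{\Gamma'}(v)$.

Form a hybrid game that agrees with that of $\Gamma'$ on $R_\Gamma(v)$ and with that of $\Gamma$ elsewhere. It differs from the game of $\Gamma$ only on $R_\Gamma(v)$, and from the game of $\Gamma'$ only on $R_{\Gamma'}(v)$.

Fix the strategy of $M$. Let $\mathbb P_\Gamma$, $\mathbb P_{\Gamma'}$ and $\mathbb P_{\rm hyb}$ be the distributions of his history in the three games. By the chain rule for relative entropy,
$$\mathrm{KL}(\mathbb P_\Gamma\,\|\,\mathbb P_{\rm hyb})\le O(n\theta^2)\;\mathbf E_\Gamma\big[\#\{t:a_t\in R_\Gamma(v)\}\big].$$
The average of the last expectation over $v$ is at most $4T/(2^\ell-1)$. The same inequality holds with $\Gamma'$ in place of $\Gamma$. By the symmetry above, its right side has the same overall average. Pinsker's inequality, Jensen's inequality and the triangle inequality now give
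$$\mathbf E\,d_{\rm TV}(\mathbb P_\Gamma,\mathbb P_{\Gamma'})=O\big(\theta\sqrt{nT/2^\ell}\big)\le\frac14$$
if $c_1$ is small enough.

Let $\phi_\Gamma$ be the expected fraction of good rounds in the game of $\Gamma$. No joint action is good for two instances with different sinks. So $\phi_\Gamma+\phi_{\Gamma'}\le1+d_{\rm TV}(\mathbb P_\Gamma,\mathbb P_{\Gamma'})$ whenever the replacement succeeds. Consequently $2\mathbf E\phi_\Gamma\le1+\frac14+\frac14$, and some instance has $\phi_\Gamma\le3/4$.

By (10), in this instance the players' expected totals average at most $T/2-\theta\gamma T/4$. Finally, $\theta\gamma T=\Omega(n^{-3/2}\sqrt{2^\ell T})$, and $2^\ell=q^d\ge q_0^{\,n-C\sqrt n}$. $\square$

## 6. CONCLUSION

A master can offer product minimax values without knowing the game. Our main results are:

- From realized payoffs alone, he attains these values with expected shortfall $\tilde O(\sqrt{m^nT})$. The same holds for every feasible rule. For product minimax values, the $\sqrt T$ rate extends to stochastic games that are episodic or have a known bound on the span.
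- With random payoffs, many players, sufficiently many strategies and $T\ge m^n$, the exponent of $m^n$ cannot be lowered by any fixed amount. Ordinary minimax values cost only $\tilde O(\sqrt{mT})$.

The exact dependence on $m$ for a small fixed coalition remains open, as does the best dependence on the number of states.
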